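# Exact Global Solver and Local Minima of Variational Bayesian Low-rank Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) low-rank subspace clustering learns a posterior, its hyperparameters, and the noise variance by minimizing a non-convex free energy. The known exact solver has no polynomial time guarantee, its fast variant solves a restricted problem, and both leave the noise variance to a naive search. In this paper, we solve the unrestricted problem jointly in all unknowns. We first prove that every local minimum is diagonal, and that each of its components solves a convex equation in one variable. We then prove that the equation for the noise variance is convex too. Consequently, there is at most one local minimum of each rank, up to symmetry. This gives a global solver whose cost is within a squared logarithmic factor of that of a dense singular value decomposition. Finally, we show that rank estimation by the global solution has a sharp phase transition in the ratio of the dimension to the sample size.

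## 1 Introduction

Low-rank subspace clustering (LRSC) represents an $L\times M$ data matrix $Y$ as $YX$ with $X$ of low rank, and reads the clusters from $X$ [6]. Babacan, Nakajima and Do [1] gave a VB formulation, in which the rank is learned from the data. The price is a non-convex objective.

For fully-observed matrix factorization, the global VB solution at a given noise variance has a closed form [7], and conditions for rank recovery are known [9]. LRSC is harder because the posterior of each component depends on the whole spectrum of $Y$.

The closest work is by Nakajima, Takeda, Babacan, Sugiyama and Takeuchi [8]; see also the monograph [10]. They showed that the global minimum is attained at a diagonal solution, and derived two solvers. The exact one (EGVBS) enumerates by homotopy the solutions of polynomial systems in $J+5$ unknowns, where $J=\operatorname{rank}Y$. It is not guaranteed to run in polynomial time. The approximate one (AGVBS) reaches an equation in a single variable by constraining the posterior covariance [8, Theorem 2]. Both are global only at a fixed noise variance. We know of no stronger published result for this model.

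We improve these results in three ways.

1. We obtain an equation in a single variable **without the covariance constraint**, together with an exact pruning threshold (Theorem 1).
2. We determine **all local minima, with the noise variance free** (Theorem 2, our main result). With at most $H$ components, the global minimum can then be computed to accuracy $\varepsilon$ in $O(H^2J)$ operations after the singular value decomposition (SVD), up to a squared logarithmic factor (Theorem 3).
3. We prove that there is a **critical aspect ratio** $\alpha_c$, numerically about $0.33$. For $L/M\to\alpha<\alpha_c$, the global solution recovers the rank above an explicit and sharp signal threshold. For $\alpha_c<\alpha\le1$, it retains a positive fraction of the noise components (Theorem 4).

## 2 Background

In this section, we recall the model and define its local and global solutions.

### 2.1 Variational Bayesian Low-rank Subspace Clustering

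Let $Y\in\mathbb R^{L\times M}$ have singular values $\gamma_1\ge\dots\ge\gamma_J>0$, and put $\gamma_m=0$ for $J<m\le M$. Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_M$ be its right singular vectors. We write $v=\sigma^2$ for the noise variance, and set
$$K=Y^\top Y/v,\qquad \lambda_m=\gamma_m^2/v .$$

The model of [8] with $k$ components has $X=BA^\top$, where $A,B\in\mathbb R^{M\times k}$, and
$$p(Y|A,B)=(2\pi v)^{-LM/2}\exp\Big(-\frac{\|Y-YBA^\top\|_{\rm Fro}^2}{2v}\Big).$$
The copy of $Y$ that serves as the dictionary is treated as a constant. A priori, the rows of $A$ and $B$ are independent, with laws $\mathcal N(0,C_A)$ and $\mathcal N(0,C_B)$, where $C_A$ and $C_B$ are diagonal and positive definite. Empirical VB minimizes the free energy
$$F=\Big\langle\log\frac{r(A)r(B)}{p(Y|A,B)p(A)p(B)}\Big\rangle_{r(A)r(B)}$$
over the distributions $r(A),r(B)$ and over $C_A,C_B,v$. With $\widehat A,\widehat B$ the posterior means, the estimator passed to spectral clustering is $\widehat X=\widehat B\widehat A^\top$.

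### 2.2 Local and Global Solutions

In [8], a component is pruned by sending its variances to zero. We equivalently delete it. Thus a *global minimum* minimizes $F$ over all models with $0\le k\le H$ components. We take $H\le J$, since the proof of Lemma 1 shows that further components never help.

A *local minimum of rank $k$* is a local minimum of the $k$-component model within the standard VB family. In this family, $r(A)$ is Gaussian with independent rows of a common covariance, and $r(B)$ is any nondegenerate Gaussian. We will see that $\widehat X$ then has rank exactly $k$.

The phrase *up to symmetry* allows for the choice of singular vectors, and for the maps
$$(A,B,C_A,C_B)\mapsto(AR,\;BR^{-\top},\;R^\top C_AR,\;R^{-1}C_BR^{-\top})$$
that keep the hyperparameters diagonal. These maps change neither $F$ nor $\widehat X$.

## 3 Global Variational Bayesian Solver

In this section, we first reduce the free energy to scalar functions. We then solve the problem at a fixed noise variance, optimize the noise variance, and give the algorithm.

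### 3.1 Diagonality of All Local Minima

Let $\psi(z)=z-1-\log z$ for $z\ge1$, and $\psi(z)=0$ for $z\le1$. For $0<y\le1$, define
$$P_h(y)=\sum_{m=1}^J\log\Big(1+\frac{\gamma_m^2}{\gamma_h^2}\,\frac{1-y}{y}\Big),\qquad f_h(y,v)=P_h(y)-M\psi\Big(\frac{\gamma_h^2(1-y)}{Mv}\Big).$$
Note that $f_h(1,v)=0$, and that $f_h\to\infty$ as $y\to0$. Put
$$\Phi_0(v)=LM\log(2\pi v)+\|Y\|_{\rm Fro}^2/v .$$

Given $v$ and $y_1,\dots,y_k\in(0,1)$, let
$$t_h=\frac{1-y_h}{\lambda_hy_h},\qquad u_h=\Big(1-\frac{M}{\lambda_h(1-y_h)}\Big)_+ .$$
The associated *diagonal point* has $C_A=I/M$, $C_B=\operatorname{diag}(t_h)$, and independent posterior columns
$$\boldsymbol a_h\sim\mathcal N\Big(\sqrt{u_h}\,\boldsymbol\omega_h,\ \frac{1-u_h}{M}I\Big),\qquad \boldsymbol b_h\sim\mathcal N\Big(\sqrt{u_h}(1-y_h)\boldsymbol\omega_h,\ (K+t_h^{-1}I)^{-1}\Big).\tag{1}$$

The first lemma turns the diagonality theorem of [8] into an inequality valid at every point. We need this form to certify local minima.

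**Lemma 1** *Consider any point of the $k$-component model with $F<\infty$. Let $S=\langle A^\top A\rangle_{r(A)}$, and let $t_1\ge\dots\ge t_k$ be the eigenvalues of $C_BS$. Then*
$$2F\ge\Phi_0(v)+\sum_{h=1}^kf_h\Big(\frac1{1+\lambda_ht_h},\,v\Big).\tag{2}$$
*Every diagonal point has $2F=\Phi_0(v)+\sum_{h\le k}f_h(y_h,v)$.*

(Proof) The priors are invariant under left orthogonal transforms, so we may take $K$ diagonal. Write $S^{1/2}C_BS^{1/2}=OTO^\top$, with $O$ orthogonal and $T=\operatorname{diag}(t_h)$, and put $W=\widehat AS^{-1/2}O$. Denoting by $\mathrm{KL}_A$ and $\mathrm{KL}_B$ the Kullback–Leibler divergences from the posteriors to the priors, we have
$$2F=\Phi_0+2\mathrm{KL}_A+2\mathrm{KL}_B+\big\langle\operatorname{tr}(B^\top KBS)-2\operatorname{tr}(\widehat A^\top KB)\big\rangle_{r(B)}.\tag{3}$$

Let $\Sigma_A=(S-\widehat A^\top\widehat A)/M$ be the average row covariance of $A$. The Gaussian entropy bound and the concavity of $\log\det$ give
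$$2\mathrm{KL}_A\ge\operatorname{tr}(C_A^{-1}S)-Mk+M\log\frac{\det C_A}{\det\Sigma_A}\ge-M\log\det(I-W^\top W).$$
The first inequality is tight exactly when $r(A)$ is in the standard family, and the second exactly when $C_A=S/M$.

The last two terms of Eq.(3) have a unique minimizer $r(B)$, found by completing the square. Its rows are independent Gaussians. Row $m$ has covariance $(C_B^{-1}+\lambda_mS)^{-1}$, and its mean is this matrix applied to $\lambda_m$ times row $m$ of $\widehat A$. Substitution gives $2F\ge\Phi_0+G(W,T)$, where
$$G=-M\log\det(I-W^\top W)+\sum_{m,h}\big[\log(1+\lambda_mt_h)-W_{mh}^2\,s(\lambda_m,t_h)\big],\qquad s(\lambda,t)=\frac{\lambda^2t}{1+\lambda t}.$$
Every $W$ with $W^\top W\prec I$ and every positive diagonal $T$ are realized with equality. It suffices to take the optimal $r(B)$ and
$$\widehat A=W,\quad\Sigma_A=(I-W^\top W)/M,\quad C_A=I/M,\quad C_B=T.\tag{4}$$

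We now sum by parts, as in a standard proof of von Neumann's trace inequality. Put $\lambda_{M+1}=t_{k+1}=0$, $s_{ij}=s(\lambda_i,t_j)$, and
$$\Delta_{ij}=s_{ij}-s_{i+1,j}-s_{i,j+1}+s_{i+1,j+1}.$$
Then $s_{mh}=\sum_{i\ge m,\,j\ge h}\Delta_{ij}$, and $\Delta_{ij}\ge0$ because $\partial_\lambda\partial_ts=2\lambda/(1+\lambda t)^3\ge0$.

Let $u_1\ge\dots\ge u_k$ now denote the eigenvalues of $W^\top W$. The singular values of a submatrix are dominated by those of the matrix. Hence
$$\sum_{m,h}W_{mh}^2s_{mh}=\sum_{i,j}\Delta_{ij}\sum_{m\le i,\,h\le j}W_{mh}^2\le\sum_{i,j}\Delta_{ij}\sum_{h\le\min(i,j)}u_h=\sum_hu_hs_{hh}.$$
With $y_h=1/(1+\lambda_ht_h)$, this gives
$$G\ge\sum_h\big[-M\log(1-u_h)+P_h(y_h)-u_h\lambda_h(1-y_h)\big].\tag{5}$$
Each bracket is strictly convex in $u_h\in[0,1)$. Its minimum is $f_h(y_h,v)$, attained at the value used in Eq.(1). This proves Eq.(2).

When $W$ has columns $\sqrt{u_h}\boldsymbol\omega_h$, Eq.(5) is an identity, however the $u_h$ and $t_h$ are ordered. This proves the last claim. $\square$

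**Lemma 2** *Fix $v$. Up to symmetry, every local minimum of rank $k$ is a diagonal point in which each $y_h$ is a local minimizer of $f_h(\cdot,v)$ in $(0,1)$.*

(Proof) *Step 1: second moments.* Rescale the columns so that $C_A=I/M$, and put $T=C_B$. Stationarity in $C_A$ gives $S_{hh}=1$.

Following the perturbation idea of [7], apply $(A,B)\mapsto(AR,BR^{-\top})$ with the hyperparameters fixed. The likelihood term and the total entropy do not change. Thus, with $S_B=\langle B^\top B\rangle$, the matrix $R=I$ is stationary for
$$M\operatorname{tr}(R^\top SR)+\operatorname{tr}(T^{-1}R^{-1}S_BR^{-\top}).$$
This gives $S_B=MST$. Since $S_B$ is symmetric, $S$ commutes with $T$.

If $S_{hl}\ne0$ for some $h\ne l$, then $t_h=t_l$. A small rotation of these two columns preserves $F$, so it produces another local minimum. But it changes $S_{hh}$, which contradicts stationarity in $C_A$. Therefore $S=I$ and $S_B=MT$.

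*Step 2: orthogonality of the means.* Take $K$ diagonal. Since $F$ is convex in the mean and covariance of $r(B)$, this factor is the optimal one from the proof of Lemma 1. With $W=\widehat A$, we get
$$\widehat B_{mh}=\frac{\lambda_mt_h}{1+\lambda_mt_h}W_{mh}.$$
The row covariances of $B$ are diagonal. So $S_B=MT$ shows that $Q=\widehat B^\top\widehat B$ is diagonal, with
$$Q_{hh}=\sum_m\frac{\lambda_mt_h^2}{1+\lambda_mt_h}>0.$$

By Eq.(4), $(W,T)$ is a local minimizer of $G$. Stationarity in $W$ reads
$$WN=K\widehat B,\qquad N=M(I-W^\top W)^{-1}.\tag{6}$$
In particular, the rows of $W$ with $\lambda_m=0$ vanish. Hence $W=\widehat B+K^\dagger\widehat BT^{-1}$, where $\dagger$ is the pseudo-inverse. Multiplying Eq.(6) by $W^\top$ and by $\widehat B^\top$ gives
$$N-MI=\widehat B^\top K\widehat B+T^{-1}Q,\qquad \widehat B^\top K\widehat B=(Q+\widehat B^\top K^\dagger\widehat BT^{-1})N.$$
Put $D=MT^{-1}+T^{-2}Q$. Eliminating $\widehat B^\top K\widehat B$, we find
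$$TDN^{-1}T=T-QT-\widehat B^\top K^\dagger\widehat B.$$
The right side is symmetric, so $D$ commutes with $N$. Now
$$D_{hh}=\frac M{t_h}+\sum_m\frac{\lambda_m}{1+\lambda_mt_h}$$
is a strictly decreasing function of $t_h$. Thus $T$ also commutes with $N$. After rotating columns with equal $t_h$, we may assume that $N$ is diagonal. The columns of $W$ are then orthogonal, and they are nonzero because $Q_{hh}>0$.

*Step 3: alignment.* Eq.(6) now says that $W_{mh}\,(N_{hh}-s(\lambda_m,t_h))=0$. Since $s$ is strictly increasing in $\lambda$, every column of $W$ is an eigenvector of $K$.

Suppose that an eigenvector orthogonal to all the columns has a larger eigenvalue than some column. Turning that column toward it preserves $W^\top W$ and strictly lowers $G$, which is impossible. So, up to symmetry, the columns are positive multiples of $\boldsymbol\omega_1,\dots,\boldsymbol\omega_k$.

On such matrices, Eq.(5) is an identity. By convexity, $u_h$ takes its minimizing value. This value is continuous in $y_h$, so $y_h$ locally minimizes $f_h$. $\square$

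### 3.2 Exact Solution for a Given Noise Variance

For $0\le y<1$, define
$$w_h(y)=\frac{My}{1-y}+\sum_{m=1}^J\frac{\gamma_m^2}{\gamma_h^2y+\gamma_m^2(1-y)},\qquad n_h(y)=w_h(y)-yw_h'(y).$$
The polynomial system of [8] will be replaced by the single equation
$$v\,w_h(y)=\gamma_h^2\,y.\tag{7}$$

**Lemma 3** *The function $w_h$ is strictly convex, and $n_h$ has a unique zero $y_h^\circ\in(0,1)$. Let $\bar v_h=\gamma_h^2y_h^\circ/w_h(y_h^\circ)$.*

*(a) If $v\ge\bar v_h$, then $f_h(\cdot,v)$ is strictly decreasing.*

*(b) If $v<\bar v_h$, then Eq.(7) has two roots. The smaller root $y_h(v)\in(0,y_h^\circ)$ is the only local minimizer of $f_h(\cdot,v)$ in $(0,1)$. It minimizes $f_h(\cdot,v)$ on $(0,y_h^\circ]$, and it satisfies $\lambda_h(1-y_h(v))>M$.*

*(c) On $(0,\bar v_h)$, the root is smooth in $v$, it tends to $0$ as $v\to0$, and*
$$\frac{d^2}{dv^2}\,w_h(y_h(v))\ge\frac{M}{4\gamma_h^4}.$$

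(Proof) We drop the index $h$ from $w$ and $n$. With $\rho=\gamma_m^2/\gamma_h^2$, each summand has the form $\phi(y)=\rho/(\rho+(1-\rho)y)$. It is positive and convex, and it satisfies $-y\phi'\le\phi$. The summand with $m=h$ equals $1$. Therefore
$$w\ge1,\qquad w''\ge2M,\qquad n\le2w.\tag{8}$$

Since $n'=-yw''$, the function $n$ decreases strictly from $J$ to $-\infty$. As $(y/w)'=n/w^2$, the ratio $y/w$ rises from $0$ to its maximum at $y_h^\circ$, and then falls back to $0$.

Direct differentiation gives $P_h'=M/(1-y)-w/y<0$, and
$$\partial_yf_h=P_h'+\Big(\lambda_h-\frac M{1-y}\Big)_+=\max\{P_h',\ \lambda_h-w/y\}.\tag{9}$$
So $\partial_yf_h$ has the sign of $\gamma_h^2y/w-v$. This proves (a) and (b), where the last inequality follows from $\lambda_hy=w>My/(1-y)$.

For (c), put $z=v/\gamma_h^2=y/w$. On the branch of smaller roots, $n>0$ and $dy/dz=w^2/n$. Differentiating twice and using Eq.(8), we obtain
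$$\frac{d^2w}{dz^2}=\frac{w^5w''+2w^3(w')^2n}{n^3}\ge\frac{w^2w''}{8}\ge\frac M4.\qquad\square$$

Let $\psi^{-1}$ be the inverse of $\psi$ on $[1,\infty)$, and define the thresholds
$$\tau_h=\min_{0<y<1}\frac{\psi^{-1}(P_h(y)/M)}{1-y}.\tag{10}$$
They do not depend on $v$. Since $P_h\le P_{h+1}$, they are nondecreasing in $h$.

**Theorem 1** *For fixed $v$, the global minimum of $2F$ is*
$$\Phi(v)=\Phi_0(v)+\sum_{h=1}^H\min_{0<y\le1}f_h(y,v).$$
*It is attained at the diagonal point with $y_h=y_h(v)$ that retains exactly the components $h\le H$ with $\gamma_h^2>Mv\tau_h$. If there are $k$ of them, then*
$$\widehat X=\sum_{h=1}^k\Big(1-y_h(v)-\frac{Mv}{\gamma_h^2}\Big)\boldsymbol\omega_h\boldsymbol\omega_h^\top.\tag{11}$$
*Up to symmetry, every global minimum has this form, except that components with $\gamma_h^2=Mv\tau_h$ may also be retained.*

(Proof) Lemma 1 gives $2F\ge\Phi(v)$. By Eq.(10), $f_h$ takes a negative value exactly when $\gamma_h^2>Mv\tau_h$. It takes a nonpositive value in $(0,1)$ exactly when $\gamma_h^2\ge Mv\tau_h$. Each condition selects an initial segment of indices, and Lemma 3 identifies the minimizers in $(0,1)$. So the stated point attains $\Phi(v)$, and Eq.(1) gives Eq.(11).

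At any global minimum, the inequalities in the proof of Lemma 1 are tight. The posterior therefore lies in the standard family, and Lemma 2 gives the last claim. $\square$

The constraint that we have removed can change the answer completely. AGVBS forces the variance of $\boldsymbol\omega_m^\top\boldsymbol b_h$ to be proportional to $\gamma_m^{-2}$ for $m\le J$. Twice the divergence of $\boldsymbol b_h$ is then at least $J\log\kappa$, where $\kappa$ is the ratio of the geometric to the harmonic mean of $\gamma_1^2,\dots,\gamma_J^2$. Component $h$ lowers the last term of Eq.(3) by at most $\lambda_h$.

Now let $J\ge2$ and $\gamma_J\to0$, with $v$ and the other singular values fixed. Then $\kappa\to\infty$, so AGVBS prunes everything. In contrast, the exact thresholds $\tau_h$ with $h<J$ only decrease.

### 3.3 Joint Solution with the Noise Variance

Let $V_k=\min_{h\le k}\bar v_h$, with $V_0=\infty$. For $0<v<V_k$, define
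$$\Phi_k(v)=\Phi_0(v)+\sum_{h\le k}f_h(y_h(v),v),\qquad E_k(v)=\frac1v\Big(\sum_{m>k}\gamma_m^2+\sum_{h\le k}\gamma_h^2\,y_h(v)\Big).$$
For the existence of a global minimum, we use the condition
$$H<J\quad\text{or}\quad J(M+J)>LM.\tag{12}$$
It holds whenever $Y$ has full row rank.

**Theorem 2** *Let the posterior, $C_A$, $C_B$ and $v$ all be free.*

*(a) For each $0\le k\le H$, the function $E_k$ is strictly convex. Hence there is at most one point $v_k\in(0,V_k)$ at which $E_k(v)-(L-k)M$ changes sign from positive to negative.*

*(b) A local minimum of rank $k$ exists if and only if $v_k$ exists. It is then unique up to symmetry, and it is the diagonal point with $v=v_k$ and $y_h=y_h(v_k)$.*

*(c) Under condition (12), a global minimum exists. Among these at most $H+1$ points, the global minima are those with the smallest $\Phi_k(v_k)$. Moreover, every $v_k$ satisfies*
$$\frac{\gamma_J^2}{JLM}\le v_k\le\frac{\|Y\|_{\rm Fro}^2}{LM}.\tag{13}$$

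*(d) If $H=J$ and $J(M+J)<LM$, then $F$ is unbounded below.*

(Proof) (a) By Eq.(7),
$$E_k(v)=\frac1v\sum_{m>k}\gamma_m^2+\sum_{h\le k}w_h(y_h(v)).\tag{14}$$
Strict convexity is immediate for $k=0$, and follows from Lemma 3(c) for $k\ge1$.

(b) At $y=y_h(v)$, we have $\partial_yf_h=0$ and $v\,\partial_vf_h=\lambda_h(1-y_h)-M$. Therefore
$$v\,\Phi_k'(v)=(L-k)M-E_k(v).\tag{15}$$
So $\Phi_k$ has a local minimizer exactly when $v_k$ exists, and $v_k$ is then the only one.

By Lemmas 2 and 3, a local minimum of rank $k$ lies, up to symmetry, on the continuous curve of diagonal points with $y_h=y_h(v)$. Along this curve $2F=\Phi_k(v)$. This proves necessity and uniqueness.

For sufficiency, we first show that $t_1\ge\dots\ge t_k$ on this curve. In the variable $t=(1-y)/(\lambda_hy)$,
$$\partial_tf_h=\sum_m\frac{\lambda_m}{1+\lambda_mt}-\psi'\Big(\frac{s(\lambda_h,t)}M\Big)\,\partial_ts(\lambda_h,t).$$
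Both factors in the last term are nonnegative and nondecreasing in $\lambda_h$. Hence $\partial_tf_h\le\partial_tf_{h+1}=0$ at $t=t_{h+1}$. By Eq.(9), $\partial_tf_h>0$ for $t>t_h$. It follows that $t_{h+1}\le t_h$.

Now take any point sufficiently near the candidate at $v_k$. Ordered eigenvalues are continuous, so each argument $1/(1+\lambda_ht_h)$ in Eq.(2) is near $y_h(v_k)$. In particular, it lies in $(0,y_h^\circ)$. Lemma 1 and Lemma 3(b) then give $2F\ge\Phi_k(v)\ge\Phi_k(v_k)$. So the candidate is a local minimum.

(c), (d) The function $\Phi$ is continuous. By Theorem 1, it equals $\Phi_0$ for large $v$, so it tends to $+\infty$ as $v\to\infty$. For small $v$, it equals $\Phi_H$.

As $v\to0$, Eq.(14) shows that $E_H\to\infty$ if $H<J$, and that $E_H\to J^2$ if $H=J$. Integrating Eq.(15), we find that $\Phi\to+\infty$ under condition (12), and that $\Phi\to-\infty$ in case (d). In the former case the minimum is attained, and (b) applies to it.

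It remains to prove Eq.(13). Lemma 3(b) gives $\gamma_h^2y_h<\gamma_h^2-Mv$. Inserting this into $E_k(v_k)=(L-k)M$ yields the upper bound.

If $k<J$, then $LM\ge E_k(v_k)\ge\gamma_J^2/v_k$, which gives the lower bound. If $k=J$, we use $\rho/(\rho+(1-\rho)y)\ge1-y/\rho$ and Eq.(7) to get
$$E_J(v)\ge J^2-JvE_J(v)/\gamma_J^2.$$
By condition (12), $E_J(v_J)=(L-J)M\le J^2-1$. Thus $v_J\ge\gamma_J^2/(JE_J(v_J))\ge\gamma_J^2/(JLM)$. $\square$

### 3.4 Algorithm and Its Complexity

The roots $y_h(v)$ can only be computed approximately, and $v_k$ may be close to a double root. The following algorithm is designed to tolerate both.

Rescale $Y$ so that $\gamma_1=1$. With $v$ rescaled accordingly, this only shifts $F$ by a constant. Given $\varepsilon\in(0,1)$, put
$$\underline v=\frac{\gamma_J^2}{JLM},\qquad\eta=\frac{\varepsilon\underline v^2}{10J},\qquad\delta=\frac{\eta^2}{300}.$$

---

**Algorithm 1** Joint global VB solver for LRSC.

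1. For each $h\le H$, compute $\bar v_h^-\in[\bar v_h-\eta,\ \bar v_h)$ by bisection.
2. Record the candidate with $k=0$ and $v=\|Y\|_{\rm Fro}^2/(LM)$.
3. For $k=1,\dots,H$:
   - Set $[v^-,v^+]=[\underline v/2,\ \min_{h\le k}\bar v_h^-]$. Skip this $k$ if the interval is empty.
   - While $v^+-v^->\eta$, let $p<p'$ trisect the interval, and compute estimates $e,e'$ of $E_k(p),E_k(p')$ with error at most $\delta$. If $e>\max\{(L-k)M,\,e'\}+2\delta$, set $v^-=p$. Otherwise set $v^+=p'$.
   - Compute $\hat y_h\in[y_h(v^-),\,y_h(v^-)+\eta]$ for $h\le k$, and record the candidate $(v^-,\hat y_1,\dots,\hat y_k)$.
4. Return the candidate with the smallest $\Phi_0(v)+\sum_{h\le k}f_h(\hat y_h,v)$.

---

**Theorem 3** *Under condition (12), the diagonal point returned by Algorithm 1 satisfies $F\le\min F+\varepsilon$. Given the singular values, the algorithm uses*
$$O\Big(H^2J\log^2\frac{2LM\gamma_1}{\varepsilon\gamma_J}\Big)$$
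*real arithmetic operations, comparisons and logarithms.*

(Proof) *Cost.* Evaluating $w_h$ and $n_h$ costs $O(J)$. In Step 1, we bisect on the sign of $n_h$ to find $y\in[y_h^\circ-\eta/2,\ y_h^\circ)$, and take $\bar v_h^-=\gamma_h^2y/w_h(y)$. This suffices because $(y/w_h)'\le2$ by Eq.(8).

For $v<\bar v_h$, the condition "$\gamma_h^2y<vw_h(y)$ and $n_h(y)>0$" holds exactly on $[0,y_h(v))$. So bisection also finds $y_h(v)$. Accuracy $\delta\underline v/(2H)$ in these roots gives accuracy $\delta$ in $E_k$. All initial intervals have length at most $1$, and each step shrinks an interval by a constant factor. The stated cost follows.

*Accuracy.* Lemma 3(b) gives $1-y_h(v^-)>v^-\ge\eta$. So $\hat y_h<1$, and every candidate is a diagonal point whose value of $2F$ is the quantity in Step 4. It is therefore enough to examine the rank $k$ of a global minimum. For $k=0$, Step 2 is exact.

Let $k\ge1$, and put $v^\sharp=\min\{v_k,\min_{h\le k}\bar v_h^-\}$. Then $v^\sharp\in[v_k-\eta,v_k]$, and by Eq.(13) it lies in the initial interval. We claim that it stays in the interval.

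- If the test succeeds, then $E_k(p)>\max\{E_k(v_k),E_k(p')\}$. Convexity forces $p<v_k$, and hence $p<v^\sharp$.
- If $p'\le v_k$, then $E_k'(p')\le0$ and $E_k(p')\ge(L-k)M$. Lemma 3(c) gives $E_k''\ge1/4$, so $E_k(p)-E_k(p')\ge\eta^2/72>4\delta$, and the test succeeds. Thus failure implies $p'>v_k\ge v^\sharp$.

At termination, therefore, $0\le v_k-v^-\le2\eta$. For fixed $y_1,\dots,y_k$ and $v\ge\underline v/2$, the $v$-derivative of $\Phi_0+\sum_hf_h$ is at least $-\|Y\|_{\rm Fro}^2/v^2\ge-4J/\underline v^2$. Lemma 3(b) then gives
$$\Phi_k(v^-)\le\Phi_0(v^-)+\sum_{h\le k}f_h(y_h(v_k),v^-)\le\Phi_k(v_k)+8J\eta/\underline v^2.$$
By Eq.(9), $\partial_yf_h\le\lambda_h\le2/\underline v$. So the use of $\hat y_h$ adds at most $2J\eta/\underline v$. The total error in $2F$ is at most $\varepsilon$. $\square$

Since $H^2J\le LM\min(L,M)$, the cost is within the squared logarithmic factor of that of a standard dense SVD.

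## 4 Rank Estimation by the Global Solution

In this section, we use the exact solution to decide when VB-LRSC finds the true rank. Combining a VB threshold with random matrix limits follows the analysis of VB-PCA in [9]. Here the dictionary itself contains the noise, so the thresholds depend on the noise spectrum.

Let $Y=Y^*+\sigma_*Z$, where $Z$ has independent standard Gaussian entries. The signal $Y^*$ is deterministic, with fixed rank $H^*$ and singular values $\sigma_*\sqrt{M\nu_h}$, where $\nu_1\ge\dots\ge\nu_{H^*}>0$ are fixed. Let $H=L\le M$, and let $M\to\infty$ with $L/M\to\alpha\in(0,1]$. Almost surely $J=L$, so condition (12) holds.

Put $\ell_h=\gamma_h^2/(M\sigma_*^2)$ and $\ell_\pm=(1\pm\sqrt\alpha)^2$. We use the following almost sure limits.

- The empirical law of $\ell_1,\dots,\ell_L$ tends to the Marchenko–Pastur law $\mu_\alpha$ [2]. This law has mean $1$ and density $\sqrt{(\ell_+-z)(z-\ell_-)}/(2\pi\alpha z)$ on $[\ell_-,\ell_+]$.
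- For $h\le H^*$, $\ell_h\to\ell(\nu_h)$. Here $\ell(\nu)=(1+\nu)(\alpha+\nu)/\nu$ if $\nu>\sqrt\alpha$, and $\ell(\nu)=\ell_+$ otherwise. Also $\ell_{H^*+1}\to\ell_+$ [3, Section 3.1].
- If $\alpha<1$, then $\ell_L\to\ell_-$. This is known for pure noise [11]. It extends to $Y$ because $YY^\top\succeq\sigma_*^2Z\Pi Z^\top$, where $\Pi$ projects onto $\ker Y^*$.

The limiting form of Eq.(10) is
$$\tau(\ell)=\min_{0<x<1}\frac1x\,\psi^{-1}\Big(\alpha\int\log\Big(1+\frac z\ell\,\frac x{1-x}\Big)d\mu_\alpha(z)\Big).$$
This function is continuous, nonincreasing and greater than $1$. Let $\ell^*(\alpha)$ be the unique solution of $\tau(\ell)=\ell$.

**Lemma 4** *There is $\alpha_c\in(0,9/25)$ such that $\ell^*(\alpha)>\ell_+$ for $\alpha<\alpha_c$, and $\ell^*(\alpha)<\ell_+$ for $\alpha_c<\alpha\le1$.*

(Proof) Put $\beta=\sqrt\alpha$ and $\xi=\ell_+x$, and define
$$\Gamma(\beta,x)=\int\log\Big(1+\frac z{\ell_+}\frac x{1-x}\Big)d\mu_\alpha(z),\qquad g(\beta,x)=\Gamma(\beta,x)-\frac{\psi(\xi)}{\beta^2}.$$
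We have $g>0$ whenever $\xi\le1$, and in particular for $x\le1/4$. The function $\underline g(\beta)=\min_{1/4\le x<1}g(\beta,x)$ is continuous, and it has the sign of $\ell^*-\ell_+$.

*Dependence on $\beta$.* The density of $\zeta=z/\ell_+$ is proportional to $\sqrt{(1-\zeta)(\zeta-\ell_-/\ell_+)_+}/\zeta$, and $\ell_-/\ell_+$ decreases with $\beta$. The likelihood ratios are monotone, so $\zeta$ decreases stochastically with $\beta$. Hence $\Gamma$ is nonincreasing in $\beta$.

For $\xi>1$, the $\beta$-derivative of $\psi(\xi)/\beta^2$ at fixed $x$ is $2\beta^{-3}[\log\xi-(\xi-1)/(1+\beta)]$. So $g$ is strictly decreasing in $\beta$ wherever
$$\xi>1\quad\text{and}\quad\log\xi>\frac{\xi-1}{1+\beta}.\tag{16}$$

*Parametrization.* Let $t=x/(\ell_+(1-x))$ and $q=\int\frac{tz}{1+tz}\,d\mu_\alpha(z)\in(0,1)$. The quadratic equation for the Stieltjes transform of $\mu_\alpha$ [2] reads $t=q/((1-q)(1-\alpha q))$. Solving for $x$ and integrating $t\,\partial_t\Gamma=q$, we get
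$$x=\frac{\ell_+q}{(1+\beta q)^2},\qquad\Gamma=-\log(1-q)-\frac{\log(1-\alpha q)}\alpha-q.\tag{17}$$
The second formula is a form of the known Shannon transform of $\mu_\alpha$ [12].

*Small $\beta$.* If $\xi>1$, then $q>\ell_+^{-2}$. Thus $\Gamma\ge-\log(1-\ell_+^{-2})$, which diverges as $\beta\to0$. Meanwhile $\psi(\xi)/\beta^2\le(\ell_+-1)^2/(2\beta^2)\le9/2$. So $\underline g>0$ for small $\beta$.

*The range $\beta\ge3/5$.* At $\beta=q=3/5$, Eq.(17) gives $x=240/289<5/6$ and $\alpha\Gamma<0.358<0.371<\psi(\xi)$. So $g<0$ there. Keep this $x$ and increase $\beta$ to $1$. Then $1<\xi<4$, and condition (16) becomes
$$\frac{\sqrt\xi\,\log\xi}{\xi-1}>\sqrt x.$$
The left side is $c/\sinh c$ with $c=\frac12\log\xi$, so it is at least $\frac43\log2>\sqrt{5/6}$. Hence $\underline g<0$ on $[3/5,1]$.

*The range $\beta\le3/5$.* Suppose that $\underline g(\beta)\le0$. A minimizer $x$ has $\xi>1$, and its stationarity gives $\alpha q=(\xi-1)(1-x)$. By Eq.(17),
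$$\xi-\ell_+q=\ell_+\beta\,q(1-q)\frac{2+\beta+\beta q}{(1+\beta q)^2}\le\frac{\beta(1+\beta)^2(2+\beta)}4\le\frac{624}{625}<1.$$
It follows that $\ell_+-\xi=\alpha\ell_+q/(\xi-1)>\alpha$, that is, $\xi<1+2\beta$. Since $\log\xi>2(\xi-1)/(\xi+1)$, condition (16) holds. So $\underline g$ is strictly smaller immediately to the right of $\beta$.

Let $\beta_c\in(0,3/5)$ be the first zero of $\underline g$. For $\beta_c<\beta\le3/5$, the minimum of $\underline g$ on $[\beta_c,\beta]$ can then be attained only at $\beta$. Hence $\underline g(\beta)<0$. Take $\alpha_c=\beta_c^2$. $\square$

Numerical evaluation of Eq.(17) gives $\alpha_c\approx0.33$. This value is not used in any proof.

**Theorem 4** *Let $\widehat H$ and $\widehat v$ be the rank and the noise variance of any global minimum. The following hold almost surely.*

*(a) If $\alpha<\alpha_c$, then $\widehat v\to\sigma_*^2$, and eventually $\widehat H\le H^*$. If in addition no $\ell(\nu_h)$ equals $\ell^*(\alpha)$, then eventually*
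$$\widehat H=\#\{h\le H^*:\ \ell(\nu_h)>\ell^*(\alpha)\}.$$

*(b) If $\alpha_c<\alpha\le1$, then, whatever the signal strengths,*
$$\liminf\widehat H/L\ge\mu_\alpha\big((\ell^*(\alpha),\infty)\big)>0.$$

(Proof) Take $\sigma_*=1$ and write $k=\widehat H$. Define $\tau^{(M)}$ as $\tau$, with $\alpha$ replaced by $L/M$ and $\mu_\alpha$ by the empirical law. Then $\tau_h=\tau^{(M)}(\ell_h)$.

The spectrum is bounded, so the integrals converge locally uniformly in $(\ell,x)$. The minimizing $x$ stays away from $0$ because $\psi^{-1}\ge1$. It stays away from $1$ because the integrals increase with $x$, and their limit diverges as $x\to1$. Thus $\tau^{(M)}\to\tau$ locally uniformly on $(0,\infty)$.

Theorem 2 gives $(L-k)M=E_k(\widehat v)>0$, so $k<L$. Together with Eq.(13), it also gives
$$\bar\ell_k:=\frac1{L-k}\sum_{m=k+1}^L\ell_m\ \le\ \widehat v\ \le\ \frac1L\sum_{m=1}^L\ell_m\to1.\tag{18}$$

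(b) Fix $\theta>\ell^*$, so that $\tau(\theta)<\theta$. By Eq.(18), eventually $\widehat v\,\tau^{(M)}(\theta)<\theta$. Theorem 1 then retains every component with $\ell_h\ge\theta$. Let $\theta\downarrow\ell^*$ and apply Lemma 4.

(a) We first show that
$$\mathbb E_{\mu_\alpha}[z\mid z\le\theta]\ge\theta/\ell_+\qquad(\ell_-<\theta\le\ell_+).\tag{19}$$
Compare the conditional density of $\zeta=z/\theta$ with the unconditional density of $z/\ell_+$. The square of their ratio is proportional to
$$\frac{\ell_+/\theta-\zeta}{1-\zeta}\cdot\frac{(\zeta-\ell_-/\theta)_+}{\zeta-\ell_-/\ell_+}.$$
Both factors are nonnegative and nondecreasing on $(\ell_-/\ell_+,1)$. So the first law has mean at least that of the second, which is $1/\ell_+$. This proves Eq.(19).

Suppose that $k>H^*$ along a subsequence. Since component $k$ is retained, $\ell_k\ge\tau_k\widehat v\ge\tau_{H^*+1}\bar\ell_k$. By Lemma 4,
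$$\liminf\ \ell_k/\bar\ell_k\ge\tau(\ell_+)>\ell_+.\tag{20}$$
Pass to a further subsequence on which $k/L$ converges.

- If the limit is less than $1$, then $\ell_k\to\theta$ for some $\theta\in(\ell_-,\ell_+]$, and $\bar\ell_k\to\mathbb E_{\mu_\alpha}[z\mid z\le\theta]$. Then Eq.(19) contradicts Eq.(20).
- If the limit is $1$, then both $\ell_k$ and $\bar\ell_k$ tend to $\ell_->0$. This also contradicts Eq.(20).

Hence eventually $k\le H^*$, and Eq.(18) gives $\widehat v\to1$. Applying Theorem 1 to each $h\le H^*$ gives the formula for $\widehat H$. $\square$

## 5 Conclusion

We showed that VB-LRSC has at most one local minimum of each rank, up to symmetry, even when the hyperparameters and the noise variance are learned. Two convexity properties account for this, one in the equation for each component and one in the equation for the noise variance. They reduce global optimization to nested interval searches with a proved error bound, with no homotopy method and no restriction on the posterior covariance.

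The exact solution also reveals a limitation of the criterion. For fixed-rank signals in Gaussian noise, its rank selection fails when the aspect ratio lies in $(\alpha_c,1]$, although the free energy is minimized globally. Our proofs rely on a fully-observed $Y$, and models with outlier terms or missing entries are not covered. Variants that learn a clean dictionary [1, 4] or use sparse representations [5] would need a separate analysis.
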